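\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\RR{\mathbb{R}}
\def\PP{\mathcal{P}}
\def\YY{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\cin{c_{\mathrm{in}}}
\def\cout{c_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Minimal Channel Numbers and Optimal Depth of Deep Convolutional Neural Networks: Zero Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convolutional layer has a filter of side three, pads its input with zeros, and carries one bias per channel. Deep networks of such layers are known to be universal, but the number of channels needed has not been determined. In this paper, we show that on a grid of $N$ points, in any dimension, these ReLU networks with $c$ channels compute on compact sets exactly the same functions as fully connected networks of width $cN$. For maps between single-channel signals or images, the minimal number of channels is therefore one in $L^p$ and two in the uniform norm, whereas the earlier bound was four. The proof rests on a convolutional factorization that writes every linear map as a product of $O(N^2)$ zero-padded layers, and this order is optimal. In dimension one we also find the sharp constant: $n^2/2+O(n)$ tridiagonal Toeplitz factors are necessary and sufficient to represent all real $n\times n$ matrices.
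\end{abstract}

\section{Introduction}

Many convolutional neural networks for denoising, segmentation and image generation are built from one kind of layer. The signal is extended by zeros, convolved with a $3\times3$ filter and cut back to its original size. Away from the boundary, this operation treats all positions alike. Experiments nevertheless show that deep networks recover absolute position from the padding \citep{islam}. It is therefore natural to ask how much expressive power is really lost to locality and weight sharing, and how many channels are needed to make up for it.

For fully connected networks, the corresponding question about width has been studied closely. For ReLU networks from $[0,1]^s$ to $\RR^t$, \citet{hanin} place the minimal width for uniform approximation between $s+1$ and $s+t$. \citet{kidger} obtain the upper bound $s+t+2$ for general activation functions. For $L^p$ approximation, the exact value is found by \citet{park} on the whole space and by \citet{kim} on the cube.

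For convolutional networks, the known results use additional resources or restrict the target. \citet{zhou} proves universality with one channel and short filters, but the width increases at every layer. \citet{he} treat images by letting the number of channels grow. With periodic convolution only translation equivariant maps can be reached, and this setting is analyzed by \citet{petersen} and \citet{lin}. \citet{liu} keep the width fixed, but their filters span the whole layer and their biases depend on position. The work closest to ours is that of \citet{hwang}. They prove that zero padding makes the standard architecture universal for maps from $\cin$ to $\cout$ channels, and that $\cin+\cout+2$ hidden channels suffice, for a broad class of activation functions. To our knowledge this is the best available bound, and the minimal number has remained open even for ReLU and $\cin=\cout=1$.

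Behind this problem lies a question on matrix factorization. \citet{yelim} show that every complex $n\times n$ matrix is a product of at most $2n+5$ Toeplitz matrices; see \citet{garcia} and \citet{ju} for later developments. These factors share weights but are not local. The bidiagonal and tridiagonal factors of \citet{ye} are local but do not share weights. A convolutional layer is subject to both constraints, and it must be real. We know of no earlier bound on the number of such factors that an arbitrary matrix requires.

Our starting point is the method by which \citet{fangcheng}, following \citet{zhou} and \citet{fang}, compute ridge features. They store the desired linear forms in one polynomial, factor it, assign one factor to each layer, and choose biases that keep the ReLU in its linear range. This does not apply directly here. Truncation destroys the correspondence between products of layers and products of symbols, and polynomials in several variables rarely factor. We restore the method by replacing the shift with a ridge combination $\Lambda=\xi_1H_1+\dots+\xi_dH_d$ of symmetric nearest-neighbour filters. Factoring univariate polynomials in $\Lambda$ produces every matrix that is diagonal in the sine basis. A perturbation of the factors then writes one arbitrary column, and a topological argument removes the resulting errors.

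Our contributions are the following.
\begin{itemize}
\item Every linear map of $c$-channel signals on a $d$-dimensional grid of $N$ points is a product of $N^2+O(dN)$ zero-padded layers with $c$ channels. For fixed $d$ this order is optimal. For $d=1$ the least possible depth is $N^2/2+O(N)$.
\item Every fully connected ReLU network of width $cN$ is reproduced exactly, on any compact set, by a zero-padded network with $c$ channels and shared biases. No additional neuron per layer is needed.
\item The minimal number of channels for $L^p$ universality is $\max\{\cin,\cout\}$. For uniform universality it is at most $\cin+\cout$, and it equals $\cin+1$ when $\cout=1$.
\end{itemize}

\section{Problem setting}

Write $[n]=\{1,\dots,n\}$. Fix a grid $\Omega=[n_1]\times\dots\times[n_d]$ with all $n_i\ge2$, and let $N=n_1\cdots n_d$. A signal with $c$ channels is an array $x=(x_p)_{p\in\Omega}$ with $x_p\in\RR^c$, regarded as an element of $\RR^N\otimes\RR^c$. A filter $w$ consists of real $c'\times c$ matrices $w_q$, $q\in\{-1,0,1\}^d$, and acts by
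\[
(T^wx)_p=\sum_{q}w_q\,x_{p-q},\qquad p\in\Omega,
\]
where $x_p=0$ for $p\notin\Omega$. We call $T^w$ a \emph{layer}. For $d=c=c'=1$ it is the tridiagonal Toeplitz matrix
\[
T^w=\begin{bmatrix}
w_0&w_{-1}&&\\
w_1&w_0&\ddots&\\
&\ddots&\ddots&w_{-1}\\
&&w_1&w_0
\end{bmatrix}.
\]
Let $\sigma(u)=\max\{u,0\}$ act entrywise. A convolutional network with $c$ channels and depth $J$ is a map
\begin{equation}\label{cnn}
g_J\circ\sigma\circ g_{J-1}\circ\dots\circ\sigma\circ g_1,\qquad
g_j(x)=T^{w^{(j)}}x+\one_N\otimes\beta^{(j)} .
\end{equation}
Its input has $\cin$ channels, its output has $\cout$ channels, and all hidden signals have $c$ channels. The vector $\beta^{(j)}$ holds one bias per channel. Such a network is in particular a fully connected network of width $cN$, that is, an alternating composition of affine maps and $\sigma$ whose hidden dimensions are at most $cN$.

\subsection{Depth and channel numbers}

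Let $\PP_J$ be the set of products of $J$ layers from $c$ channels to $c$ channels. The identity is a layer, so $\PP_J\subset\PP_{J+1}$. We define
\[
J^*=\min\{J:\PP_J=\RR^{cN\times cN}\}.
\]
For $1\le p<\infty$, let $c^*_p$ be the least $c$ for which the networks (\ref{cnn}) of arbitrary depth are dense in $L^p([0,1]^{\cin N},\RR^{\cout N})$. Define $c^*_\infty$ in the same way for continuous functions with the uniform norm.

\subsection{The sine basis}

Let $Z$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere, and set $H=Z+Z^\top$ and $K=Z-Z^\top$. The vectors
\[
\phi_a(p)=\sqrt{\tfrac{2}{n+1}}\,\sin\tfrac{ap\pi}{n+1},\qquad a,p\in[n],
\]
form an orthonormal eigenbasis of $H$, with distinct eigenvalues $\mu_a=2\cos\frac{a\pi}{n+1}$. The algebra generated by $H$ is classical \citep{bini}. Put $\gamma_a=\phi_a(1)>0$.

\begin{lemma}\label{sine}
In the basis $(\phi_a)$, we have $K_{ab}=4\gamma_a\gamma_b/(\mu_a-\mu_b)$ if $a+b$ is odd, and $K_{ab}=0$ otherwise. In the same basis, $(3I+K)^2$ has no zero entry.
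\end{lemma}

On $\Omega$, let $H_i$ and $K_i$ act along the $i$th axis. The tensor products of the sine vectors diagonalize all the $H_i$, and their joint eigenvalues are $N$ distinct points of $\RR^d$. Choose $\xi\in\RR^d$ whose inner products with these points are distinct. We use the two single-channel layers
\[
\Lambda=\sum_{i=1}^d\xi_iH_i,\qquad X=\prod_{i=1}^d(3I+K_i).
\]
Number the tensor sine vectors from $1$ to $N$. In this basis $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ with distinct $\lambda_a$, and $X^2$ has no zero entry by Lemma \ref{sine}.

In Section 3.1 and its proofs, every $cN\times cN$ matrix is written in this basis, as an $N\times N$ array of $c\times c$ blocks. We abbreviate $\Lambda\otimes I_c$ and $X\otimes I_c$ to $\Lambda$ and $X$.

\section{Main results}

\subsection{Convolutional factorization with zero padding}

We will need factorizations that depend continuously on the target. Fix a compact subset $\YY$ of a Euclidean space, and call a continuous matrix-valued map on $\YY$ a \emph{family}. The first lemma takes the place of the factorization of the symbol in \citet{fangcheng}. All lemmas are proved in the Appendix.

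\begin{lemma}\label{factor}
Let $R\subset[N]$ have $k\ge1$ elements, and let $D_a$, $a\in R$, be families of $c\times c$ matrices. There are a number $\eta>0$ and families $C_1,\dots,C_k$ of real $c\times c$ matrices such that
\[
P(z)=(zI-C_1)\cdots(zI-C_k)
\]
satisfies $P(\lambda_a)=\eta D_a$ for $a\in R$, while $P(\lambda_a)$ is invertible for $a\notin R$. In particular, every block diagonal matrix belongs to $\PP_N$.
\end{lemma}

A \emph{scaling} is a family of invertible block diagonal matrices. A \emph{column family} is a family of the form
\begin{equation}\label{col}
E=I+\sum_{a\ne b}e_ae_b^\top\otimes Y_a
\end{equation}
with a fixed $b\in[N]$. From now on we set
\[
k=\lceil N/2\rceil\quad\text{if }d=1,\qquad k=N\quad\text{if }d\ge2 .
\]
Perturbing the factors in Lemma \ref{factor} gives any column family, up to a scaling and a small error.

\begin{lemma}\label{column}
For every column family $E$, there are families $W_\eps$ with values in $\PP_{k+5}$ and scalings $D_\eps$ such that $W_\eps D_\eps\to E$ uniformly on $\YY$ as $\eps\to0^+$.
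\end{lemma}

We say that a family has \emph{cost at most $J$} if it is a uniform limit of families with values in $\PP_J$. Cost is subadditive under products, and a bound on the cost passes to uniform limits. The scaling left over from one column can be absorbed into the next, which leads to the following bound.

\begin{lemma}\label{elim}
Let $\Phi$ be a family of $cN\times cN$ matrices whose leading principal minors never vanish. If $\Phi$ agrees with the identity outside $m$ fixed block columns, then it has cost at most $m(k+5)+N$.
\end{lemma}

The condition on the minors can be arranged with few layers.

\begin{lemma}\label{mix}
There is a matrix $G\in\PP_{43dN}$ all of whose minors are nonzero.
\end{lemma}

With these lemmas we can factor every matrix exactly, whatever its rank.

\begin{theorem}\label{linear}
For every grid and every $c\ge1$, we have
\[
J^*\le N^2+100\,dN .
\]
If $d=1$, then $J^*\le N^2/2+100N$.
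\end{theorem}

\begin{proof}[Proof of Theorem \ref{linear}]
The zero matrix is a layer, so let $A$ have rank $r\ge1$. Take $G$ from Lemma \ref{mix}. By Jacobi's formula for complementary minors, all minors of $G^{-1}$ are nonzero as well. For diagonal matrices $D$ and $D'$, put
\[
A'=G^{-1}DAD'G^{-1}.
\]
By the Cauchy--Binet formula, the leading principal minor of $A'$ of order $m\le r$ equals
\[
\sum_{|R|=|R'|=m}\det G^{-1}[[m],R]\;\det A[R,R']\;\det G^{-1}[R',[m]]\;\prod_{i\in R}D_{ii}\prod_{i\in R'}D'_{ii}.
\]
The monomials are distinct and some $\det A[R,R']$ is nonzero. We can thus fix invertible $D,D'$ for which these $r$ minors are all nonzero. Since $A=D^{-1}GA'GD'^{-1}$, factoring $A$ takes at most $2N+86dN$ more layers than factoring $A'$.

Partition each matrix $B$ into four blocks, with $B_{11}$ of size $r\times r$. Where $B_{11}$ is invertible, define
\[
\psi(B)=(B_{11},\,B_{21},\,B_{11}^{-1}B_{12}).
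\]
This map is continuous. It is injective on matrices of rank at most $r$, because they satisfy $B_{22}=B_{21}B_{11}^{-1}B_{12}$. Let $\YY$ be a closed ball of radius $\delta$ around $y^0=\psi(A')$, so small that the leading principal minors of $y_1$ are nonzero for all $y=(y_1,y_2,y_3)\in\YY$. Set
\[
\Phi(y)=\begin{bmatrix}y_1&0\\y_2&I\end{bmatrix},\qquad
\Pi=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad
\Psi(y)=\begin{bmatrix}I_r&y_3\\0&I\end{bmatrix}.
\]
Then $\psi(\Phi(y)\Pi\Psi(y))=y$.

Let $s=\lceil r/c\rceil$. The family $\Phi$ differs from the identity only in its first $s$ block columns, and $\Psi$ only in its last $N-s+1$. Moreover $\Pi\in\PP_N$. By Lemma \ref{elim}, there are families $\tilde\Phi,\tilde\Psi$, as close to $\Phi,\Psi$ as we wish, such that $\tilde\Phi\Pi\tilde\Psi$ has values in $\PP_{(N+1)(k+5)+3N}$. Choose them so that $f=\psi(\tilde\Phi\Pi\tilde\Psi)$ is defined and satisfies $\|f(y)-y\|\le\delta$ on $\YY$.

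The continuous map $y\mapsto y^0+y-f(y)$ sends $\YY$ into itself. Brouwer's theorem gives a fixed point $y$, and there $f(y)=y^0$. Since $\tilde\Phi(y)\Pi\tilde\Psi(y)$ has rank at most $r$, it equals $A'$. We conclude that
\[
J^*\le(N+1)(k+5)+5N+86dN .
\]
For $k\le N$, the right side is at most $N^2+11N+5+86dN$. For $d=1$ we have $k\le(N+1)/2$, and it is at most $N^2/2+97N+6$. Both claims follow because $N\ge2$.
\end{proof}

\subsection{Exact simulation of fully connected networks}

We return to the grid coordinates and write $\one$ for the all-ones vector in $\RR^{cN}$. Adding a large constant lets a signal pass through $\sigma$ unchanged. Accordingly, we call
\begin{equation}\label{step}
y\longmapsto T(y+\kappa\one)+\one_N\otimes\beta
\end{equation}
a \emph{step} with layer $T$. It is \emph{safe} on a set if $y+\kappa\one\ge0$ for all $y$ in that set. A sequence of steps is safe on a set if each step is safe on the inputs that it receives.

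Under zero padding, the added constants accumulate into an offset that depends on position. The networks of \citet{fangcheng} have separate biases near the boundary to deal with this. Our biases are fully shared, so we correct the offset by a fixed block of layers.

\begin{lemma}\label{translate}
There are $2N$ layers, with invertible product $W$, that have the following property. For every bounded set of inputs and every $v\in\RR^{cN}$, the map $y\mapsto Wy+v$ is a composition of $2N$ steps with these layers that is safe on the set.
\end{lemma}

\begin{theorem}\label{simulate}
Let $c\ge\max\{\cin,\cout\}$. Let $F:\RR^{\cin N}\to\RR^{\cout N}$ be a fully connected ReLU network of width $cN$ with $\ell$ affine maps. For every compact set of inputs, there is a convolutional network (\ref{cnn}) with $c$ channels and depth
\[
\ell\,(J^*+2N+1)
\]
that coincides with $F$ on this set.
\end{theorem}

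\begin{remark}
For fixed $d$, the convolutional network has $O(\ell c^2N^2)$ parameters, the same order as a dense network with $\ell$ layers of width $cN$. The proof uses only that $\sigma(u)=u$ for $u\ge0$, so it also covers leaky ReLU and ELU.
\end{remark}

\begin{proof}[Proof of Theorem \ref{simulate}]
Consider first an affine map $x\mapsto Ax+v$ of $\RR^{cN}$ on a compact set. Take $W$ from Lemma \ref{translate}, and factor $W^{-1}A$ into $J^*$ layers. Run these layers as steps with $\beta=0$, choosing each $\kappa$ in turn large enough for safety. The result is $W^{-1}Ax+v'$ for some constant vector $v'$. Now apply Lemma \ref{translate} with the vector $v-Wv'$. We obtain $Ax+v$ after $J^*+2N$ safe steps.

In a safe step, $y+\kappa\one$ can be replaced by $\sigma(y+\kappa\one)$, and $\kappa\one$ can be merged into the bias of the preceding step. The first $\kappa$ is supplied by an additional identity layer. Hence $Ax+v$ is computed on the compact set by a network (\ref{cnn}) of depth $J^*+2N+1$.

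Finally, extend the $\ell$ affine maps of $F$ by zeros to maps of $\RR^{cN}$. Realize each one on the compact set of inputs that it receives, and join the resulting networks by $\sigma$. Appending zero channels to the input and discarding channels of the output are absorbed into the first and last filters.
\end{proof}

\subsection{Minimal number of channels}

Theorem \ref{simulate} turns statements about width into statements about channels.

\begin{theorem}\label{channels}
For every grid and every $1\le p<\infty$, we have
\[
c^*_p=\max\{\cin,\cout\},\qquad
\max\{\cin+1,\cout\}\le c^*_\infty\le\cin+\cout .
\]
In particular, $c^*_\infty=\cin+1$ when $\cout=1$. In general $c^*_\infty=\lceil w_\infty/N\rceil$, where $w_\infty$ is the minimal width of fully connected ReLU networks for uniform approximation of continuous maps $[0,1]^{\cin N}\to\RR^{\cout N}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{channels}]
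For $1\le p\le\infty$, let $w_p$ be the minimal width of fully connected networks in the corresponding norm. Since $N\ge2$, Lemma \ref{width} gives $w_p=N\max\{\cin,\cout\}$ for $p<\infty$. Uniform density implies $L^1$ density, so the same lemma gives
\[
\max\{\cin N+1,\cout N\}\le w_\infty\le(\cin+\cout)N .
\]
If $cN<w_p$, the networks with $c$ channels are not dense, because they have width $cN$. If $cN\ge w_p$, then $c\ge\max\{\cin,\cout\}$, and they are dense by Theorem \ref{simulate}. Thus $c_p^*=\lceil w_p/N\rceil$ in all cases.
\end{proof}

\subsection{Lower bound for the depth}

It remains to show that the quadratic depth in Theorem \ref{linear} cannot be avoided.

\begin{theorem}\label{lower}
For every grid and every $c\ge1$, we have $J^*\ge(N^2-1)/(3^d-1)$.
\end{theorem}

For $d=1$, the upper and lower bounds have the same leading term for every $c$. The single-channel case is a version of the theorem of \citet{yelim} with short real filters.

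\begin{corollary}
Let $n\ge2$. The least $J$ such that every real $n\times n$ matrix is a product of $J$ real tridiagonal Toeplitz matrices satisfies
\[
\frac{n^2-1}{2}\le J\le\frac{n^2}{2}+100n .
\]
\end{corollary}

The activation function does not lower this order. Let $\cin=\cout=c$. The values of a network (\ref{cnn}) at the $cN$ unit vectors depend in a locally Lipschitz way on its $J(3^dc^2+c)$ parameters. They can match those of every linear map only if $J(3^dc^2+c)\ge c^2N^2$, which forces $J\ge N^2/(3^d+1)$.

\section{Conclusion and discussion}

We have studied convolutional networks with filters of side three, zero padding and shared biases. By factoring polynomials in a ridge combination of symmetric filters, we proved that they compute the same functions on compact sets as fully connected networks with the same number of neurons per layer. This determines the minimal number of channels for $L^p$ approximation, and for uniform approximation with one output channel. The depth needed for a linear map is determined asymptotically in dimension one, and up to a constant factor in every fixed dimension.

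Three questions remain. For $d\ge2$, the leading constant of $J^*$ is only shown to lie between $1/(3^d-1)$ and $1$. For $\cout\ge2$, the exact value of $c^*_\infty$ is reduced to the minimal width problem for fully connected networks, which we do not solve. Finally, our factors come from a limiting argument and may be very badly conditioned. Bounds on the filters and biases would be needed before a covering number analysis like that of \citet{fangcheng} could be carried out.

\appendix
\section{Appendix: Proof of Main Results}

\subsection*{Proof of Lemma \ref{sine}}
\begin{proof}
In grid coordinates, $ZZ^\top=I-e_1e_1^\top$ and $Z^\top Z=I-e_ne_n^\top$. Therefore
\[
HK-KH=2(e_1e_1^\top-e_ne_n^\top),\qquad K^2=H^2-4I+2(e_1e_1^\top+e_ne_n^\top).
\]
We have $\phi_a(n)=(-1)^{a+1}\gamma_a$. In the sine basis this gives, for $a\ne b$,
\[
(\mu_a-\mu_b)K_{ab}=2\gamma_a\gamma_b\big(1-(-1)^{a+b}\big),\qquad
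(K^2)_{ab}=2\gamma_a\gamma_b\big(1+(-1)^{a+b}\big).
\]
Also $K_{aa}=0$ by skew-symmetry, which completes the formula for $K$. For $a\ne b$, exactly one of $K_{ab}$ and $(K^2)_{ab}$ is nonzero. So the off-diagonal entries of $9I+6K+K^2$ are nonzero. Its diagonal entries are at least $9-\|K\|_2^2\ge5$.
\end{proof}

\subsection*{Proof of Lemma \ref{factor}}
\begin{proof}
Write $R=\{a_1,\dots,a_k\}$ and $\chi(z)=\prod_j(z-\lambda_{a_j})$. We look for $C_j=\lambda_{a_j}I-\eta B_j$. At $z=\lambda_{a_j}$, the $j$th factor of $P$ is $\eta B_j$. Hence
\[
P(\lambda_{a_j})=\eta\,\chi'(\lambda_{a_j})\big(B_j+\eta\,Q_j(B,\eta)\big),
\]
where the entries of $Q_j$ are polynomials in $\eta$ and the entries of $B=(B_1,\dots,B_k)$. Put $B^0_j=D_{a_j}/\chi'(\lambda_{a_j})$. The required equations become
\[
B=B^0-\eta\,Q(B,\eta).
\]
For small $\eta$, the right side is a contraction of the closed ball of radius $1+\max_\YY\|B^0\|$ about the origin, uniformly on $\YY$. Its fixed point depends continuously on $B^0$. For $a\notin R$, we have $P(\lambda_a)=\chi(\lambda_a)I+O(\eta)$ uniformly, and this matrix is invertible for small $\eta$.

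For the last claim, take $R=[N]$. The product of the $N$ layers $\Lambda-I_N\otimes C_j$ is block diagonal with blocks $\eta D_a$. Divide one layer by $\eta$.
\end{proof}

\subsection*{Proof of Lemma \ref{column}}
\begin{proof}
Let $E$ be given by (\ref{col}). If $d=1$, let $U=K$ and let $R_1$ consist of the indices whose parity differs from that of $b$. If $d\ge2$, let $U=0$ and $R_1=\emptyset$. In both cases let $R_2=[N]\setminus(R_1\cup\{b\})$. Then $U$ is a single-channel layer, and Lemma \ref{sine} gives
\[
U_{ab}\ne0\ \ (a\in R_1),\qquad U_{ab}=0\ \ (a\in R_2).
\]
Moreover $|R_1|\le k$ and $|R_2|+1\le k$. For $a\neq b$, let $x_a\ne0$ be the $(a,b)$ entry of the $N\times N$ matrix $X^2$, and put $V_a^*=Y_a/(\lambda_a-\lambda_b)$.

Choose $\tau>0$ so large that
\[
D_a=-\tau I-V^*_a/x_a
\]
is invertible on $\YY$ for every $a\in R_2$. Choose a set $R\supset R_2\cup\{b\}$ with $k$ elements, and put $D_a=I$ for $a\in R\setminus R_2$. Take $C_1,\dots,C_k$ from Lemma \ref{factor}, and define
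\[
P_j(z)=(zI-C_1)\cdots(zI-C_j),\qquad F_j=\Lambda-I_N\otimes C_j,\qquad M_j=F_1\cdots F_j,
\]
with $P_0=I$ and $M_0=I$. The matrix $M_j$ is block diagonal with blocks $P_j(\lambda_a)$. The matrix $M_k$ is invertible, and hence so is every $M_j$.

For families $u_1,\dots,u_k$ of $c\times c$ matrices, to be chosen below, let
\[
\widetilde W_\eps=(I-\tau\eps X^2)\,(F_1+\eps\,U\otimes u_1)\cdots(F_k+\eps\,U\otimes u_k)\,(I-\eps X^2).
\]
For $t>0$ we have $I-tX^2=(I-\sqrt t\,X)(I+\sqrt t\,X)$. So $\widetilde W_\eps$ has values in $\PP_{k+4}$. Uniformly on $\YY$,
\[
\widetilde W_\eps M_k^{-1}=I+\eps V+O(\eps^2),\qquad
V=-\tau X^2-M_kX^2M_k^{-1}+\sum_{j=1}^kM_{j-1}(U\otimes u_j)M_j^{-1}.
\]
With $v_j=u_jP_j(\lambda_b)^{-1}$, the $(a,b)$ block of $V$ for $a\ne b$ is
\begin{equation}\label{V}
V_{ab}=-x_a\big(\tau I+P_k(\lambda_a)P_k(\lambda_b)^{-1}\big)+U_{ab}\sum_{j=1}^kP_{j-1}(\lambda_a)\,v_j .
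\end{equation}
For $a\in R_2$, this equals $-x_a(\tau I+D_a)=V_a^*$, whatever the $v_j$ are.

Each $P_{j-1}$ is monic of degree $j-1$. Hence every matrix polynomial of degree less than $k$ has a unique expansion $\sum_jP_{j-1}(z)v_j$, with coefficients that depend continuously on the polynomial and on the $C_j$. Since $|R_1|\le k$, Lagrange interpolation gives families $v_j$ for which (\ref{V}) equals $V_a^*$ for all $a\in R_1$ as well. This fixes the $u_j$.

Finally, let $\Gamma_\eps=\Lambda-(\lambda_b-\eps)I$. It is an invertible layer for small $\eps>0$. Set $W_\eps=\Gamma_\eps\widetilde W_\eps$ and $D_\eps=M_k^{-1}\Gamma_\eps^{-1}$. Since $\eps\Gamma_\eps^{-1}\to e_be_b^\top\otimes I_c$, we get
\[
W_\eps D_\eps=I+\Gamma_\eps\big(V+O(\eps)\big)\,\eps\Gamma_\eps^{-1}
\longrightarrow I+\sum_{a\ne b}(\lambda_a-\lambda_b)\,e_ae_b^\top\otimes V_{ab}=E
\]
uniformly on $\YY$.
\end{proof}

\subsection*{Proof of Lemma \ref{elim}}
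\begin{proof}
Apply block Gauss--Jordan elimination to $\Phi$: for $b=1,\dots,N$, use block row $b$ to clear all off-diagonal blocks of block column $b$. The earlier operations preserve the leading principal minor of order $bc$, so the pivot block is invertible. Each operation is left multiplication by a column family, and the inverse of a column family is again one. A block column that agrees with the identity is unchanged by the other operations and needs none of its own. Therefore
\[
\Phi=E_1\cdots E_m\Delta
\]
with column families $E_j$ and a scaling $\Delta$.

We prove by induction on $m$ that $DE_1\cdots E_m\Delta$ has cost at most $m(k+5)+N$ for every scaling $D$. The case $m=0$ is the last claim of Lemma \ref{factor}. For $m\ge1$, note that $DE_1D^{-1}$ is a column family, and take $W_\eps,D_\eps$ for it from Lemma \ref{column}. Then
\[
W_\eps\cdot\big(D_\eps D\,E_2\cdots E_m\Delta\big)\longrightarrow DE_1E_2\cdots E_m\Delta
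\]
uniformly. For each fixed $\eps$, the induction hypothesis applies to the bracket with the scaling $D_\eps D$. So the left side has cost at most $m(k+5)+N$, and the limit does too.
\end{proof}

\subsection*{Proof of Lemma \ref{mix}}
\begin{proof}
Index rows and columns by $\mathcal I=[n_1]\times\dots\times[n_d]\times[c]$. The first $d$ coordinates label the sine vectors and the last labels the channel. We say that a matrix $B$ \emph{carries} a permutation $\pi$ of $\mathcal I$ if $\det B[\pi(R),R]\ne0$ for all $R\subset\mathcal I$. It suffices to find a $G$ that carries every permutation.

For a diagonal matrix $D$, the Cauchy--Binet formula gives
\[
\det(BDB')[R'',R]=\sum_{R'}\det B[R'',R']\,\det B'[R',R]\prod_{i\in R'}D_{ii}.
\]
If $B$ carries $\pi$, $B'$ carries $\pi'$ and $R''=\pi\pi'(R)$, then the coefficient with $R'=\pi'(R)$ is nonzero. Avoiding the zero sets of finitely many nonzero polynomials, we find one $D$ such that $BDB'$ carries all these products $\pi\pi'$.

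For $i\le d$, an \emph{$i$-exchange} is a product of disjoint transpositions, each of which swaps two indices that differ only in coordinate $i$, and there by an odd number. The identity is included. We claim that for small $t>0$ the layer $(I+tK_i)\otimes I_c$ carries every $i$-exchange $\pi$.

This layer is a direct sum over the lines in direction $i$, so we may work on one line. Let $R'=\pi(R)$ and $m=|R\setminus R'|$. Taking the Schur complement of the block indexed by $R\cap R'$ gives
\[
\det(I+tK)[R',R]=\pm t^m\det K[R'\setminus R,\,R\setminus R']+O(t^{m+1}).
\]
The permutation $\pi$ maps $R\setminus R'$ onto $R'\setminus R$ and reverses parity there. By Lemma \ref{sine}, after sorting by parity the last matrix splits into two square blocks with entries $4\gamma_a\gamma_b/(\mu_a-\mu_b)$. These are diagonally scaled Cauchy matrices with distinct nodes, so they are invertible. This proves the claim.

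Next, every permutation that changes only coordinate $i\le d$ is a product of $14$ $i$-exchanges. Indeed, on each line it is a product of two involutions. The transpositions of an involution that join opposite parities form one exchange. For each transposition $(a\;a')$ of two even indices, choose its own odd index $o$ and write $(a\;a')=(a\;o)(a'\;o)(a\;o)$. All such transpositions together then take three exchanges. The transpositions of two odd indices take three more. Enough auxiliary indices exist because $\lfloor\lceil n_i/2\rceil/2\rfloor\le\lfloor n_i/2\rfloor$.

A permutation that changes only the channel coordinate is carried by the single layer $I_N\otimes C$, where $C$ is any $c\times c$ Cauchy matrix.

By Lemma \ref{route} and induction, every permutation of $\mathcal I$ is a product of permutations that change only one coordinate, in the fixed order $1,\dots,d,d+1,d,\dots,1$. We thus obtain $G$ as a product of $28d+1$ layers separated by $28d$ diagonal matrices. By Lemma \ref{factor}, the total number of layers is at most $28d(N+1)+1\le43dN$.
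\end{proof}

\subsection*{Proof of Lemma \ref{translate}}
\begin{proof}
In grid coordinates, let $\Theta=\mathrm{diag}(\rho^{p_1+\dots+p_d})_{p\in\Omega}$. The inner product of $\Theta^{-1}\one_N$ with a tensor sine vector is a product of sums $\sum_p\rho^{-p}\phi_a(p)$. All these sums are nonzero for large $\rho$, since $\phi_a(1)>0$. As $\Lambda$ has distinct eigenvalues, $\Theta^{-1}\one_N$ is then a cyclic vector for $\Lambda$.

Conjugation by $\Theta$ only rescales the coefficients of a filter. Hence $T_0=\Theta\Lambda\Theta^{-1}+tI$ is a layer with cyclic vector $\one_N$, and we choose $t$ to make it invertible. Put $T=T_0\otimes I_c$. The recursion
\[
y_j=Ty_{j-1}+\one_N\otimes\beta_j,\qquad j=1,\dots,N,
\]
gives $y_N=T^Ny_0+\mathcal B(\beta)$, where $\beta=(\beta_1,\dots,\beta_N)$. By cyclicity, $\mathcal B$ is a linear isomorphism of $\RR^{cN}$.

Restrict to the compact set where $\|y_0\|_\infty\le1$ and $\|\mathcal B(\beta)\|_\infty\le2$. Choose $\kappa$ with $\kappa\ge1+\|y_j\|_\infty$ for all $j$ on this set. Replace the $j$th iteration by two steps of the form (\ref{step}):
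\[
z=T(y+\kappa\one),\qquad
y'=(I-\eps T)\Big(z+\frac\kappa\eps\one\Big)-\frac\kappa\eps\one+\one_N\otimes\beta_j .
\]
Their composition is
\[
y'=(I-\eps T)Ty-\eps\kappa T^2\one+\one_N\otimes\beta_j ,
\]
which tends to the original iteration as $\eps\to0^+$. For small $\eps$, the new iterates stay within distance one of the old ones, and the vectors $z$ stay bounded. So all $2N$ steps are safe.

The output is $Wy_0+\mathcal B_\eps(\beta)$, where $W=((I-\eps T)T)^N$ and the affine map $\mathcal B_\eps$ tends to $\mathcal B$. Fix $\eps$ so small that, in addition, $W$ and $\mathcal B_\eps$ are invertible and $\|\mathcal B(\mathcal B_\eps^{-1}(v))\|_\infty\le2$ whenever $\|v\|_\infty\le1$. This proves the lemma for $\|y_0\|_\infty\le1$ and $\|v\|_\infty\le1$.

Multiplying the input and all the constants $\kappa,\beta$ of the steps by one positive number multiplies every intermediate signal by that number. It preserves safety and does not change the layers. The general case follows.
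\end{proof}

\subsection*{Proof of Theorem \ref{lower}}
\begin{proof}
Consider $J$ layers whose central coefficients $w_0$ are invertible. Such tuples are dense among all tuples of layers. Moving the central coefficients to the right one at a time, we can write the product as $T_1'\cdots T_J'\,(I_N\otimes C)$, where each $T'_j$ is a layer with central coefficient $I_c$. Hence $\PP_J$ lies in the closure of the image of a polynomial map in $c^2\big(J(3^d-1)+1\big)$ variables. The dimension of the Zariski closure of this image is at most the number of variables. If $\PP_J=\RR^{cN\times cN}$, it follows that $J(3^d-1)+1\ge N^2$.
\end{proof}

\section*{Auxiliary Lemmas}

\begin{lemma}[\citealp{hanin,kim}]\label{width}
Consider fully connected ReLU networks from $[0,1]^s$ to $\RR^t$ of arbitrary depth. The minimal width for density in the continuous functions with the uniform norm lies between $s+1$ and $s+t$. For $1\le p<\infty$, the minimal width for density in $L^p$ is $\max\{s,t,2\}$.
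\end{lemma}

\begin{lemma}[Slepian--Duguid theorem; see \citealp{benes}]\label{route}
Every permutation of a product of two finite sets can be written as $\pi_1\pi_2\pi_3$, where $\pi_1$ and $\pi_3$ are permutations that change only the first coordinate, and $\pi_2$ is a permutation that changes only the second.
\end{lemma}

\end{document}
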